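# Lower Bounds for Deep Least Squares Estimation of Covariance Functions from Discretely Observed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ random functions is measured with noise at $m$ uniformly distributed locations. Known risk bounds for least squares covariance estimation over deep ReLU networks have effective sample size $nm$, whereas linear smoothers attain $nm^2$. We prove that this loss belongs to the estimator and not to its analysis.

We consider bounded, nondegenerate data and bounded networks of depth $L$ with $S$ nonzero parameters. We require that $L$ exceeds a constant, that $S/L$ is at least a small power of $nm$, and that $SL\log(nm)\lesssim nm$. With high probability, *every* minimizer has squared error of exact order $SL\log(nm)/(nm)$, provided this quantity dominates both $1/n$ and the squared approximation error of a network that is smaller by a constant factor.

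We then determine, up to logarithms, the best rate these estimators can attain over anisotropic Besov classes with integrability $p\ge2$ and effective smoothness at least $1/p$. The lower bound allows the architecture to be chosen from the data. For twice differentiable covariances on $[0,1]^2$, the rate is $n^{-1}+(nm)^{-12/17}$. If $m\asymp n^\mu$, it is slower than the local linear smoothing rate exactly when $1/16<\mu<5/12$.

*MSC classification:* 62R10, 62G05, 62G20. *Keywords:* functional data, ReLU networks, empirical risk minimization, lower bound, phase transition.

## 1. Introduction

In longitudinal and spatial studies, the curve or surface attached to a subject is seen only through finitely many noisy values. The covariance function must be recovered from these values before principal components or individual trajectories can be estimated (Yao, Müller and Wang, 2005). A basic question about any covariance estimator is how much it gains from additional measurements on each subject.

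Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ on $\mathcal T=[0,1]^d$ with covariance function $K^\circ$. The data are $Y_{ij}=X_i(T_{ij})+\epsilon_{ij}$, $j=1,\dots,m$, together with the random locations $T_{ij}$. A standard approach fits the within-subject products by minimizing
$$
\mathcal L(K)=\frac1{nm(m-1)}\sum_{i=1}^n\sum_{j\ne k}\{Y_{ij}Y_{ik}-K(T_{ij},T_{ik})\}^2. \tag{1}
$$

For $d=1$ and twice differentiable $K^\circ$, local linear smoothing has squared error $O_p(n^{-1}+(nm^2)^{-2/3})$ (Zhang and Wang, 2016). Yan and Yao (2026) proved that $n^{-1}+(nm^2)^{-\beta/(\beta+1)}$ is the minimax rate over $L^2$ approximation classes of order $\beta>1/2$. Cai and Yuan (2010) treated tensor product classes.

Terada and Yara (2026) obtained an oracle inequality for minimizers of (1) over general models. Up to logarithms, its variance term is the VC dimension divided by $nm$. For deep networks and twice differentiable covariances, it gives $n^{-1}+(nm)^{-2/3}$. They conclude that deep learning is suboptimal under dense sampling, and attribute this to a trade-off between adaptivity and variance.

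That conclusion rests on a comparison of two upper bounds. Moreover, their proof reduces the $m(m-1)$ pairs of each subject to $\lfloor m/2\rfloor$ disjoint pairs. The missing factor $m$ could therefore have been lost in the proof alone.

We show that the loss is real, and we determine how far their bounds can be improved. Our results concern bounded data and the *admissible* architectures of Definition 4.1, which include those used by Terada and Yara.

1. **The variance term is incurred at each nondegenerate law.** Every minimizer over networks of depth $L$ with $S$ parameters has squared error of order $SL\log(nm)/(nm)$, once this quantity dominates $1/n$ and the squared approximation error of a smaller network (Theorem 4.2). This holds even when $K^\circ$ is constant.
2. **No choice of admissible architecture restores $nm^2$.** For Besov classes with effective smoothness $\tilde\beta\ge1/\max(p,2)$, we prove a lower bound $n^{-1}+(nm)^{-\rho}$ with an explicit exponent $\rho$ (Theorem 4.3). For $p\le2$, it equals the exponent of Terada and Yara. For $p>2$ it is larger, and we prove an upper bound that matches it up to logarithms.
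3. **The range of suboptimality differs from the one suggested by the earlier bound.** For twice differentiable covariances, $\rho=12/17$. With $m\asymp n^\mu$, deep least squares is polynomially slower than the linear smoothing rate for $1/16<\mu<5/12$, and polynomially faster for $\mu<1/16$.

The closest earlier lower bounds concern ordinary regression. Fan, Gu and Zhou (2024) construct a network with smaller empirical loss than the true function. They deduce that *some* approximate minimizer has large error, in the worst case and up to logarithms. We also construct a competing network, but we use it to bound the error of all minimizers. Kur and Rakhlin (2021) obtain lower bounds at every regression function for *convex* classes, through the complexity of small population balls. They identify narrow spikes as the obstacle under random design. Network classes are not convex and do contain such spikes, and our key lemma is designed to handle them.

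Section 2 fixes notation and explains the difficulty. Section 3 treats general models, Section 4 treats deep networks, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Model and least squares estimation

The process $X$ is jointly measurable. The $T_{ij}$ are i.i.d. uniform on $\mathcal T$, and the $\epsilon_{ij}$ are i.i.d. and centered. Processes, locations and errors are mutually independent. We assume $m\ge2$ and put
$$N=n\lfloor m/2\rfloor,\qquad\text{so that}\qquad 2N\le nm\le 3N.$$
Norms and inner products refer to Lebesgue measure, and $f\otimes g$ denotes $(s,t)\mapsto f(s)g(t)$. The positive constants $c,C$ may change between occurrences and never depend on $n$ or $m$.

Fix $B_K>0$. A *model* is a class $\mathcal K$ of symmetric measurable functions on $\mathcal T^2$ that are bounded by $B_K$. We assume that it is separable in the supremum norm. A *$\tau$-minimizer* is any $K\in\mathcal K$ with $\mathcal L(K)\le\inf_{\mathcal K}\mathcal L+\tau$. We write
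$$G(K)=\mathcal L(K^\circ)-\mathcal L(K),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i-K^\circ,$$
and call $G(K)$ the *gain* of $K$.

### 2.2. Difficulty of the lower bound

Information-theoretic arguments cannot give the bound we seek, since other estimators are faster. We have to use the form of (1).

The error $\epsilon_{ij}$ enters all products $Y_{ij}Y_{ik}$ with $k\neq j$, and it does not average out over $k$. We will show that a function that is constant on $D$ parallel strips can exploit this to achieve a gain of order $D/N$. If a model contains such functions, all its minimizers have at least this gain.

It does not follow at once that they are far from $K^\circ$. A function supported on very thin strips through selected locations $T_{ij}$ can have a large gain and an arbitrarily small $L^2$ norm. For a model of entropy $H$, the usual comparison of empirical and population norms has a remainder of order $H/N$. This is the order of the quantity to be bounded below, so the comparison gives nothing. We need an inequality whose remainder is an arbitrarily small multiple of $H/N$ on small balls.

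## 3. A theory of lower bounds for least squares estimators

**Assumption 1 (Boundedness).** Almost surely, $\sup_t|X(t)|\le B_1$ and $|\epsilon_{ij}|\le B_2$, where $B_1,B_2>0$. Moreover, $\|K^\circ\|_\infty\le B_K$.

**Assumption 2 (Nondegeneracy).** For some $b>0$ and some closed box $R\subset\{t\in\mathcal T:t_1\ge1/2\}$,
$$\mathbb E\epsilon_{ij}^2\ge b,\qquad \int_{R\times R}K^\circ\ge b.$$

Assumption 1 implies the sub-Gaussian condition of Terada and Yara (2026). Our worst-case lower bounds therefore also hold in their setting. In Assumption 2, the half $\{t_1\le1/2\}$ may be used instead, with symmetric proofs. Indicators of boxes in the two halves span a dense subspace of $L^2(\mathcal T)$. Hence every covariance that is nonzero in $L^2$ satisfies the condition on $K^\circ$ for some $b$.

**Definition 3.1 (Entropy).** Let $H(\mathcal K)$ be the smallest $H\ge1$ with the following property. Given any $N^2$ points of $\mathcal T^2$, the model can be partitioned into at most $e^H$ sets such that two functions in the same set differ by at most $N^{-2}$ at each of these points.

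**Lemma 3.2 (Gain on small balls).** *Under Assumption 1, there is $C_0=C_0(B_1,B_2,B_K)$ such that the following holds. Let $H(\mathcal K)\le H$ and $r,\lambda,x>0$. With probability at least $1-e^{-x}$, every $K\in\mathcal K$ with $\|K-K^\circ\|_2^2\le r$ satisfies*
$$
G(K)\le2\|\Gamma_n\|_2\|K-K^\circ\|_2-\|K-K^\circ\|_2^2+C_0\left\{\frac H{\lambda N}+\lambda e^\lambda\Big(r+\frac H{N^2}\Big)+\sqrt{\frac{rx}N}+\frac xN\right\}.
$$

When $r$ is much smaller than $H/N$, we can take $\lambda$ large, and the remainder becomes a small fraction of $H/N$. Thus a bounded model cannot achieve a gain proportional to its entropy by spikes alone. Refinements of this Poisson type are known in empirical process theory; see Giné and Koltchinskii (2006). Our proof uses an auxiliary sample of size $N^2$, a device due to Devroye (1982).

Taking $\lambda$ small gives an oracle inequality for bounded data.

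**Corollary 3.3.** *Under Assumption 1, every measurable $\tau$-minimizer $\widehat K$ over $\mathcal K$ satisfies*
$$\mathbb E\|\widehat K-K^\circ\|_2^2\le C\Big\{\inf_{K\in\mathcal K}\|K-K^\circ\|_2^2+\frac1n+\frac{H(\mathcal K)}N+\tau\Big\}.$$

**Definition 3.4 (Strip functions).** For an integer $D\geq1$ and $0\le\nu<D$, let $I_\nu=\{t\in\mathcal T:\nu\le2Dt_1<\nu+1\}$. For $\omega\in\{-1,1\}^D$, put
$$f_\omega=\sum_{\nu=0}^{D-1}\omega_\nu1_{I_\nu},\qquad F_\omega=\tfrac12(f_\omega\otimes1_R+1_R\otimes f_\omega).$$

**Theorem 3.5.** *Under Assumptions 1 and 2, there is $a\in(0,b]$ such that, for all $A\ge1$ and $\eta\in(0,1)$, the following holds with constants $c,C$ depending only on $A,\eta,b,B_1,B_2,B_K$.*

*Let $K^*$ be a fixed symmetric function bounded by $B_K$. For each power of two $D$ with*
$$C\big(m+N\|K^*-K^\circ\|_2^2\big)\le D\le N, \tag{2}$$
*let $\mathcal K_D$ be a model with $H(\mathcal K_D)\le AD$. With probability at least $1-\eta$, for all such $D$, every $K\in\mathcal K_D$ with*
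$$\mathcal L(K)\le\min_{\omega\in\{-1,1\}^D}\mathcal L\big(K^*+a\sqrt{D/N}\,F_\omega\big)+\frac{a^2D}{4N} \tag{3}$$
*satisfies $cD/N\le\|K-K^\circ\|_2^2\le CD/N$.*

This is a precise form of the adaptivity–variance trade-off. If a model can spend a fixed fraction of its entropy on the univariate function $f_\omega$, then its minimizers satisfy (3), and they pay its entropy divided by $nm$. A linear space with $D$ coefficients on a square grid in $[0,1]^2$ resolves only about $\sqrt D$ strips, and escapes this cost.

## 4. Covariance function estimation via deep learning

### 4.1. Exact order of the error

Let $\mathcal F(L,W,S)$ be the class of ReLU networks on $\mathbb R^{2d}$ with $L$ hidden layers of width $W$ and at most $S$ nonzero weights and biases. We use the symmetrized model of Terada and Yara (2026), with their uniform bound made explicit:
$$\mathcal K(L,W,S)=\Big\{K:\ K(s,t)=\tfrac12\{h(s,t)+h(t,s)\},\ h\in\mathcal F(L,W,S),\ \|K\|_\infty\le B_K\Big\}.$$
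The *size* of the architecture is $V=SL\log N$.

**Definition 4.1 (Admissible architecture).** Fix $\kappa\in(0,1)$ and let $k_0=\lceil3/\kappa\rceil$. An architecture is *admissible* if
$$L\ge10k_0+12,\qquad N^\kappa L\le S\le2LW^2,\qquad V\le N.$$

The exponent $\kappa$ can be arbitrarily small, and constants below may depend on it and on $d$. The bound $S\le2LW^2$ only excludes sparsity budgets that exceed the number of available parameters. Both sparse and fully connected networks are covered.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. There are $c,C>0$ with the following property. Fix $K^*\in\mathcal K(L^*,W^*,S^*)$ with $\|K^*\|_\infty\le B_K-b$. With probability at least $1-\eta$, simultaneously for all admissible architectures with*
$$L\ge L^*,\qquad W\ge4W^*,\qquad S\ge4S^*,\qquad V\ge C\big(m+N\|K^*-K^\circ\|_2^2\big),$$
*every $(cV/N)$-minimizer $\widehat K$ over $\mathcal K(L,W,S)$ satisfies*
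$$c\,\frac{SL\log N}N\le\|\widehat K-K^\circ\|_2^2\le C\,\frac{SL\log N}N.$$

Hence the denominator $n\lfloor m/2\rfloor$ in Corollary 3.5 of Terada and Yara (2026) cannot be replaced by $nm^2$ for deep networks. No rule for selecting among minimizers changes this.

**Remark.** Some upper bound on the size is necessary. With of order $nm^2$ additional parameters, narrow spikes can be added to any network so that it minimizes every term of (1) subject to the bound $B_K$. Its $L^2$ error then changes arbitrarily little. Mücke and Steinwart (2019) study such minimizers.

### 4.2. Convergence rates for anisotropic Besov spaces

Let $\beta\in(0,\infty)^d$, $\tilde\beta=(\sum_i\beta_i^{-1})^{-1}$ and $\bar r=\lfloor\max_i\beta_i\rfloor+1$. Let $\Omega_k(K)$ be the supremum of the $L^p$ norms of the $\bar r$th differences of $K$ with steps $(h,h')$ such that $|h_i|,|h_i'|\le2^{-k/\beta_i}$ for all $i$. Following Suzuki and Nitanda (2021), set
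$$\|K\|_{B_{p,q}}=\|K\|_p+\big\|(2^k\Omega_k(K))_{k\ge0}\big\|_{\ell^q},\qquad 0<p,q\le\infty.$$
Let $\mathcal P^\beta_{p,q}$ be the set of laws that satisfy Assumption 1 and $\|K^\circ\|_{B_{p,q}}\le1$. Define
$$u=\frac1{\max(p,2)},\qquad\theta=\frac{\tilde\beta+u}{\tilde\beta+1-u},\qquad\rho=\frac{2\tilde\beta}{2\tilde\beta+1+\theta}.$$

**Theorem 4.3.** *Let $\tilde\beta\ge u$ and $\eta\in(0,1)$. There are $c,C,n_0$ such that the following statements hold for $n\ge n_0$ and $m\ge2$.*

*(i) If $N^{-\rho}\ge1/n$, there is a law in $\mathcal P^\beta_{p,q}$ under which, with probability at least $1-\eta$, every $(cV/N)$-minimizer over every admissible architecture has squared error at least $cN^{-\rho}$.*

*(ii) Let $\widehat K$ be an estimator that, for each sample, is a $(cV/N)$-minimizer over some admissible architecture, which may depend on the sample. Then*
$$\sup_{\mathcal P^\beta_{p,q}}\mathbb E\|\widehat K-K^\circ\|_2^2\ge c\big(n^{-1}+N^{-\rho}\big).$$

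*(iii) If $p\ge2$, there is an architecture with $L\asymp\log N$ and $W=S\asymp N^{1-\rho}\log^3N$ whose measurable $(V/N)$-minimizers satisfy*
$$\sup_{\mathcal P^\beta_{p,q}}\mathbb E\|\widehat K-K^\circ\|_2^2\le C\big(n^{-1}+N^{-\rho}\log^5N\big).$$
*This architecture is admissible if $\kappa<1-\rho$.*

Part (i) applies even if an oracle who knows $K^\circ$ chooses both the architecture and the minimizer.

For $p\le2$, we have $\theta=1$ and $\rho=\tilde\beta/(\tilde\beta+1)$. This is the exponent in Theorem 4.2 of Terada and Yara (2026). Whenever that theorem applies with $p\le2$ and $\tilde\beta\ge1/2$, it is therefore sharp for these estimators up to logarithms, for every $m$.

For $p>2$, we have $\theta<1$, and their exponent can be improved. The reason is that positive definiteness makes the interactions between scales of $K^\circ$ approximately of low rank. This is related to the faster eigenvalue decay of smooth positive definite kernels (Reade, 1983). Koltchinskii, Lounici and Tsybakov (2015) studied gains from low rank when it is assumed in advance.

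### 4.3. Comparison with other estimators

To compare worst-case risks, we record a uniform bound for a linear estimator. It is the anisotropic version of the projection bound in Theorem 2.2 of Yan and Yao (2026).

**Proposition 4.4.** *If $p\ge2$, a piecewise polynomial projection estimator has risk at most $C\{n^{-1}+(nm^2)^{-\tilde\beta/(\tilde\beta+1)}\}$, uniformly over $\mathcal P^\beta_{p,q}$.*

Take $p=2$ and $\tilde\beta\ge1/2$. The projection estimator attains the rate $1/n$ with $m\asymp n^{1/(2\tilde\beta)}$ measurements per subject. Deep least squares over admissible architectures requires $m\gtrsim n^{1/\tilde\beta}$, the square of this number.

We next consider the smoothness condition of Zhang and Wang (2016).

**Corollary 4.5.** *Let $d=1$, and consider the laws satisfying Assumption 1 for which all second partial derivatives of $K^\circ$ are bounded by one. Over this class, Theorem 4.3 holds with $\rho=12/17$, and Proposition 4.4 holds with $\tilde\beta=2$.*

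For $m\asymp n^\mu$, the rates compare as follows, up to logarithms.

| Range | Deep least squares | Linear smoothing | Faster rate |
|---|---|---|---|
| $0\le\mu<1/16$ | $(nm)^{-12/17}$ | $(nm^2)^{-2/3}$ | deep least squares |
| $1/16<\mu<1/4$ | $(nm)^{-12/17}$ | $(nm^2)^{-2/3}$ | linear smoothing |
| $1/4\le\mu<5/12$ | $(nm)^{-12/17}$ | $n^{-1}$ | linear smoothing |
| $\mu\ge5/12$ | $n^{-1}$ | $n^{-1}$ | equal |

The gap is largest at $m\asymp n^{1/4}$, where the two rates are $n^{-15/17}$ and $n^{-1}$.

## 5. Conclusion

For bounded data and admissible architectures, deep least squares has effective sample size $nm$. A network can devote its parameters to one argument of the covariance, where measurement errors are not averaged over pairs. Every minimizer must match the resulting gain, and it cannot do so with spikes alone.

The lower bounds concern the unpenalized loss (1) and cover any rule for choosing among admissible architectures. They do not cover weight penalties, early stopping or post-processing. We also leave open whether Theorem 4.2 holds for Gaussian data, where the products $Y_{ij}Y_{ik}$ have exponential tails and spikes fit them more efficiently.

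## Appendix A. Proof of the key lemma (Lemma 3.2)

In this section, suprema range over $\Delta=K-K^\circ$ with $K\in\mathcal K$ and $\|\Delta\|_2^2\le r$. We may assume that this set is nonempty. Put $\Lambda=2B_K$, so that $|\Delta|\le\Lambda$.

**Step 1 (Rademacher averages).** Let $U_1,\dots,U_N$ be i.i.d. uniform on $\mathcal T^2$, and let $\sigma_l$ be independent random signs. We claim that
$$\mathcal R:=\mathbb E\sup_\Delta\frac1N\sum_{l=1}^N\sigma_l\Delta(U_l)\le C\Big\{\frac H{\lambda N}+\lambda e^\lambda\Big(r+\frac H{N^2}\Big)\Big\}. \tag{4}$$

Draw an array $(U_{ll'})_{l,l'\le N}$ of i.i.d. uniform points, and put
$$\hat r=\sup_\Delta N^{-2}\sum_{l,l'}\Delta^2(U_{ll'}).$$
Given the array, there are at most $e^H$ representatives in our class such that every $\Delta$ is within $N^{-2}$ of one of them on the array. Symmetrization and the sub-Gaussian maximal inequality for finitely many functions give
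$$\mathbb E\hat r\le r+\frac{4\Lambda}{N^2}+\frac{2\Lambda\sqrt{2H\,\mathbb E\hat r}}N.$$
Hence $\mathbb E\hat r\le2r+CH/N^2$.

Now realize $U_l$ as a uniformly chosen entry of row $l$, independently over $l$. Since $\cosh y\le1+y^2e^{|y|}/2$, each representative satisfies
$$
\mathbb E\Big[e^{(\lambda/\Lambda)\sum_l\sigma_l\Delta(U_l)}\,\Big|\,\text{array}\Big]=\prod_l\frac1N\sum_{l'}\cosh\frac{\lambda\Delta(U_{ll'})}\Lambda\le\exp\Big(\frac{\lambda^2e^\lambda N\hat r}{2\Lambda^2}\Big).
$$
Summing over the representatives and applying Jensen's inequality, we obtain
$$\mathcal R\le\frac1{N^2}+\frac{\Lambda H}{\lambda N}+\frac{\lambda e^\lambda\,\mathbb E\hat r}{2\Lambda}.$$
The term $N^{-2}$ is at most $H/(\lambda N)$ if $\lambda\le1$, and at most $\lambda e^\lambda H/N^2$ otherwise. This proves (4).

**Step 2 (Reduction to disjoint pairs).** Condition on $X_1,\dots,X_n$, and put $e_{ijk}=Y_{ij}Y_{ik}-K^\circ(T_{ij},T_{ik})$. The gain is the average of the terms
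$$g_{ijk}=2e_{ijk}\Delta(T_{ij},T_{ik})-\Delta^2(T_{ij},T_{ik}).$$
Its conditional mean is $2\langle\Gamma_n,\Delta\rangle-\|\Delta\|_2^2$. Let $Z$ be $N$ times the supremum of the centered gain.

We use the permutation argument of Hoeffding (1963), as in Clémençon, Lugosi and Vayatis (2008) and Terada and Yara (2026). The quantity $NG(K)$ is the average, over permutations $\pi$ of $\{1,\dots,m\}$, of
$$\sum_{i=1}^n\sum_{j=1}^{\lfloor m/2\rfloor}g_{i,\pi(2j-1),\pi(2j)}.$$
This is a sum of $N$ independent terms. Let $\widetilde Z$ be the supremum of its centered version; its law does not depend on $\pi$. By convexity, $\mathbb Ee^{tZ}\le\mathbb Ee^{t\widetilde Z}$ for $t>0$.

**Step 3 (Concentration).** Klein and Rio (2005) proved the following. Let $Z'$ be a countable supremum of sums of independent centered terms bounded by one, and suppose that each sum has variance at most $v$. Then
$$\log\mathbb Ee^{tZ'}\le t\,\mathbb EZ'+\frac{t^2(2\mathbb EZ'+v)}{2-3t},\qquad0<t<2/3.$$
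In our case $|g_{ijk}|\le C|\Delta(T_{ij},T_{ik})|$, so the terms are bounded and the variance is at most $CNr$. After rescaling, Chernoff's bound gives
$$Z\le C\big(\mathbb E\widetilde Z+\sqrt{Nrx}+x\big)$$
with conditional probability at least $1-e^{-x}$.

The maps $y\mapsto2e_{ijk}y-y^2$ are uniformly Lipschitz on $[-\Lambda,\Lambda]$. Symmetrization and contraction therefore give $\mathbb E\widetilde Z\le CN\mathcal R$. Together with (4) and the Cauchy–Schwarz inequality, this proves the lemma. ∎

## Appendix B. Proofs of Corollary 3.3 and Theorem 3.5

### B.1. Proof of Corollary 3.3

Let $H\ge H(\mathcal K)$ and $x\ge1$. Choose $\lambda$ with $C_0\lambda e^\lambda=1/16$. For each $k\ge0$, apply Lemma 3.2 with radius $r_k=2^kC_1(H+x)/N$ and with $(k+1)x$ in place of $x$. If $C_1$ is large, the last term in that lemma is at most $r_k/8$.

For $\Delta=K-K^\circ$, the smallest $k$ with $\|\Delta\|_2^2\le r_k$ satisfies $r_k\le2\|\Delta\|_2^2+r_0$. Also, $2\|\Gamma_n\|_2\|\Delta\|_2\le4\|\Gamma_n\|_2^2+\|\Delta\|_2^2/4$. Thus, with probability at least $1-2e^{-x}$,
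$$G(K)\le-\tfrac12\|K-K^\circ\|_2^2+4\|\Gamma_n\|_2^2+C\,\frac{H+x}N\quad\text{for all }K\in\mathcal K. \tag{5}$$

Fix $K^*$ and put $\Delta^*=K^*-K^\circ$. The within-subject averages of $e_{ijk}\Delta^*(T_{ij},T_{ik})$ are independent and centered, with second moments at most $C\|\Delta^*\|_2^2$. Since $\mathbb E\|\Gamma_n\|_2^2\le B_1^4/n$, it follows that
$$\mathbb E|G(K^*)|+\mathbb E\|\Gamma_n\|_2^2\le C\big(\|K^*-K^\circ\|_2^2+n^{-1}\big). \tag{6}$$
For $K^*\in\mathcal K$, we have $G(\widehat K)\ge G(K^*)-\tau$. Insert this into (5), integrate over $x$, and use (6). ∎

### B.2. The gain of strip functions

**Lemma B.1.** *Under Assumptions 1 and 2, there are $a\in(0,b]$ and $c>0$ with the following property. Let $K^*$ be symmetric and bounded by $B_K$, and let $\mathcal D\subset\{1,\dots,N\}$. With probability at least $1-e^{-cn}-\sum_{D\in\mathcal D}e^{-cD}$,*
$$\max_\omega G\big(K^*+a\sqrt{D/N}F_\omega\big)\ge G(K^*)+a^2D/N\quad\text{for all }D\in\mathcal D.$$

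*Proof.* Define
$$\zeta_\nu=\frac1{nm(m-1)}\sum_i\sum_{j\ne k}\{Y_{ij}Y_{ik}-K^*(T_{ij},T_{ik})\}1_{I_\nu}(T_{ij})1_R(T_{ik}).$$
Expanding the square, and using symmetry and $|F_\omega|\le1$, we have for $\delta>0$
$$\max_\omega G(K^*+\delta F_\omega)-G(K^*)\ge2\delta\sum_\nu|\zeta_\nu|-\delta^2.$$
It therefore suffices to show that $\sum_\nu|\zeta_\nu|\ge a\sqrt{D/N}$.

Let $\mathcal S$ be the set of pairs $(i,j)$ for which the first coordinate of $T_{ij}$ is less than $1/2$. Let $\mathcal A$ be the $\sigma$-field generated by the $X_i$, by $\mathcal S$, and by $(T_{ij},\epsilon_{ij})$ for $(i,j)\notin\mathcal S$. Put
$$\bar Y_i=\frac1{m-1}\sum_kY_{ik}1_R(T_{ik}),\qquad h_i(t)=\bar Y_iX_i(t)-\frac1{m-1}\sum_kK^*(t,T_{ik})1_R(T_{ik}).$$
These quantities are bounded and $\mathcal A$-measurable. Since $I_\nu\cap R=\emptyset$,
$$\zeta_\nu=\frac1{nm}\sum_{(i,j)\in\mathcal S}1_{I_\nu}(T_{ij})\{\bar Y_i\epsilon_{ij}+h_i(T_{ij})\}. \tag{7}$$

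Consider $\Sigma=\sum_{(i,j)\in\mathcal S}\bar Y_i^2$. Given $X_i$ and the event $(i,j)\in\mathcal S$, the mean of $\bar Y_i$ is $\int_RX_i$. Hence $\mathbb E\Sigma\ge bnm/2$. The subjects make independent contributions in $[0,Cm]$. By Hoeffding's inequality, $\Sigma\ge bnm/4$ with probability at least $1-e^{-cn}$. We work on this event, which does not depend on $D$, and condition on $\mathcal A$.

The pairs $(T_{ij},\epsilon_{ij})$ with $(i,j)\in\mathcal S$ are then independent, and each $T_{ij}$ falls in $I_\nu$ with probability $1/D$. The sum
$$Z_\nu=\sum_{(i,j)\in\mathcal S}1_{I_\nu}(T_{ij})\bar Y_i\epsilon_{ij}$$
is centered, with variance
$$v=\frac{\Sigma\,\mathbb E\epsilon_{ij}^2}D\ge\frac{b^2nm}{4D}\ge\frac{b^2}2.$$
Its terms are bounded, so $\mathbb EZ_\nu^4\le3v^2+Cv\le Cv^2$. Hölder's inequality gives $\mathbb E|Z_\nu|\ge v^{3/2}(\mathbb EZ_\nu^4)^{-1/2}\ge c\sqrt v$.

For a centered variable $Z$ and a constant $z$,
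$$\mathbb E|Z+z|\ge\max\{|z|,\mathbb E|Z|-|z|\}\ge\tfrac12\mathbb E|Z|.$$
Apply this to (7), conditionally also on all locations. We obtain
$$\mathbb E\sum_\nu|\zeta_\nu|\ge\frac{cD\sqrt v}{nm}\ge2a\sqrt{D/N}$$
for a sufficiently small constant $a\le b$.

Changing one pair $(T_{ij},\epsilon_{ij})$ changes $\sum_\nu|\zeta_\nu|$ by at most $C/(nm)$. By the bounded differences inequality, this sum falls below $a\sqrt{D/N}$ with conditional probability at most $e^{-cD}$. ∎

### B.3. Proof of Theorem 3.5

We choose the constant $C$ in (2) last. If any $D$ satisfies (2), then $n$, $N$ and $D$ are all at least $2C$. Thus, for any fixed $c'>0$, both $e^{-c'n}$ and $\sum_De^{-c'D}$ can be made arbitrarily small.

Since $1/n\le m/N$, inequality (6) and Markov's inequality show that, with probability at least $1-\eta/4$,
$$|G(K^*)|\le\frac{a^2D}{4N},\qquad\|\Gamma_n\|_2^2\le\frac DN$$
for all $D$ satisfying (2). By Lemma B.1, outside a further event of probability $\eta/4$, condition (3) implies
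$$G(K)\ge\frac{a^2D}{2N}. \tag{8}$$

For the lower bound, apply Lemma 3.2 to each $\mathcal K_D$ with
$$H=AD,\qquad r=cD/N,\qquad x=cD,\qquad\lambda=4C_0A/a^2.$$
Outside an event of probability $\sum_De^{-cD}$, every $K\in\mathcal K_D$ with $\|K-K^\circ\|_2^2\le cD/N$ satisfies
$$G(K)\le\Big\{2\sqrt c+\frac{a^2}4+C_0\lambda e^\lambda\Big(c+\frac AN\Big)+2C_0c\Big\}\frac DN.$$
Choose $c$ small and then $C$ large, so that the expression in braces is less than $a^2/2$ and $\sum_De^{-cD}\le\eta/4$. Such a $K$ cannot satisfy (8).

The upper bound follows from (8) and from (5) with $H=AD$ and $x=D$. The additional failure probability is $2\sum_De^{-D}\le\eta/4$. ∎

## Appendix C. Proof of Theorem 4.2

The constant $c$ in Theorem 3.5 decays exponentially in $A$. We therefore need the entropy of the networks and the number of strips they can realize to agree up to a constant factor. The counting argument and the bit extraction method below come from Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019). Shen, Yang and Zhang (2022) obtained the same order of capacity in terms of width and depth. We include proofs of the versions we use.

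**Lemma C.1.** *Let $N\ge3$ and $\log N\le V_0\le N$. The union of all $\mathcal K(L,W,S)$ with $SL\log N\le V_0$ has entropy at most $CV_0$.*

*Proof.* By deleting units with no nonzero outgoing weight, we may take $W=S$. There are at most $N^2$ pairs $(L,S)$, and each has at most $(CN^3)^S$ possible supports of size $S$. Fix one support. Fix also $N^2$ points $(s,t)$, together with their transposes $(t,s)$.

A family of $M\ge S$ polynomials of degree at most $l$ in $S$ variables has at most $2(2eMl/S)^S$ binary sign patterns (Anthony and Bartlett, 1999, Theorem 8.3). Once the activation patterns of the first $l-1$ layers are fixed, the preactivations of layer $l$ at our points are at most $2SN^2$ polynomials of degree at most $l$ in the parameters. Each layer therefore multiplies the number of patterns by at most $N^{CS}$.

Finally, compare the outputs with a grid of mesh $N^{-2}$ covering $[-B_K,B_K]$. This involves at most $CN^4$ polynomials of degree at most $L+1$, and contributes another factor $N^{CS}$. The resulting partition has at most $e^{CV_0}$ sets in total. ∎

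In the following constructions, a nonnegative number is carried to the next layer by one unit.

**Lemma C.2.** *For integers $w\ge2$ and $k\ge1$, a network of depth $k$ and width $2w+k+1$ computes all base-$w$ digits of $\lfloor x\rfloor$, for every $x\in[0,w^k)$ whose fractional part is at most $1-N^{-2}$.*

*Proof.* For such $x$ and any integer $z$,
$$1\{x\ge z\}=N^2\{(x-z+N^{-2})_+-(x-z)_+\}.$$
The leading digit is $\sum_{i=1}^{w-1}1\{x\ge iw^{k-1}\}$, so one layer computes it. Subtract its contribution from $x$, which preserves the fractional part, and repeat. ∎

**Lemma C.3.** *Let $w\ge2$ be a power of two and $\ell\ge1$ an integer, with $w,\ell\le N\le w^{k_0}$. Let $D'\le\min(N,w^2\ell^2\log_2w)$. For any bits $y_0,\dots,y_{D'-1}$, a network of width $Cw$ and depth $2\ell+4k_0+4$ maps each integer $\nu\in[0,D')$ to $y_\nu$.*

*Proof.* Write $[w]=\{0,\dots,w-1\}$. Four integer divisions by $\ell$ or $w$, each performed by Lemma C.2 in $k_0$ layers, convert $\nu$ into its mixed-radix coordinates
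$$(\nu_1,\dots,\nu_5)\in[\ell]\times[w]\times[w]\times[\ell]\times[\log_2w].$$
Set unused bits to zero. For fixed $(\nu_1,\nu_2,\nu_3)$, pack the bits with $\nu_4=e$ into an integer $z_e\in[w]$, and define
$$\vartheta(\nu_1,\nu_2,\nu_3)=\sum_{e\in[\ell]}2z_e(2w)^{-e-1}\in[0,1).$$

We first retrieve this number. Every function on $[w]$ is a linear combination of the units $(x-i)_+$ with $-1\le i\le w-2$. Carry these units for $x=\nu_2$ and $x=\nu_3$, and use
$$\vartheta(\nu_1,\nu_2,\nu_3)=\sum_{i\in[\ell]}\sum_{i'\in[w]}\big(\vartheta(i,\nu_2,i')-|\nu_1-i|-|\nu_3-i'|\big)_+. \tag{9}$$
With one preparatory layer and one layer for each $i$, this takes $\ell+1$ layers of width $Cw$.

We next decode it. Let $\chi$ be a piecewise linear function with at most $2w$ knots that equals $z$ on $[2z,2z+1]$ for each $z\in[w]$. Starting from $\vartheta_0=\vartheta$, we have
$$z_e=\chi(2w\vartheta_e),\qquad\vartheta_{e+1}=2w\vartheta_e-2z_e.$$
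Therefore $z_{\nu_4}=\sum_e(z_e-w|\nu_4-e|)_+$ is computed in $\ell+1$ further layers.

Finally, $y_\nu$ is a $\{0,1\}$-valued function of $(z_{\nu_4},\nu_5)\in[w]^2$. It is computed in two layers, as in (9) with $\ell=1$. ∎

*Proof of Theorem 4.2.* The conditions $Cm\le V\le N$ allow us to assume that $N$ is large.

**Step 1 (Choice of $D$).** For an admissible architecture, let $\ell=\lfloor L/4\rfloor$. Let $w$ be the largest power of two not exceeding $c_1\sqrt{S/L}$, where $c_1$ is a small constant. Then $w\ge N^{\kappa/3}$, so $w^{k_0}\ge N$. Let $D$ be the largest power of two with $2D\le w^2\ell^2\log_2w$. Then
$$cV\le D\le V/2\le N/2.$$
Let $\mathcal K_D$ be the union of the admissible models assigned to $D$. By Lemma C.1, $H(\mathcal K_D)\le AD$ for a constant $A$.

**Step 2 (Realizing the strips).** Given $\omega\in\{-1,1\}^D$, set $y_\nu=(1+\omega_\nu)/2$ for $\nu<D$, and $y_\nu=0$ for $D\le\nu<2D$. Compute $\nu=\lfloor2Ds_1\rfloor$ by Lemma C.2 and $y_\nu$ by Lemma C.3. In parallel, compute
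$$\psi=N^2\operatorname{dist}_{\ell^1}(t,R)+(\nu-D+1)_+.$$
Let $h_\omega(s,t)$ be $(y_\nu-\psi)_+-(1-y_\nu-\psi)_+$, clipped to $[-1,1]$. This network has width $Cw$ and depth $2\ell+5k_0+6\le L$.

It equals $f_\omega(s)1_R(t)$ unless $s$ or $t$ belongs to a set of measure at most $CN^{-2}$, which depends only on $D$ and $R$. With probability at least $1-C\log N/N$, no location $T_{ij}$ lies in any of these sets.

**Step 3 (Counting parameters).** Pad $h_\omega$ to depth $L$. If $c_1$ is small, it has width at most $W/2$ and at most $Cw^2L\le S/4$ parameters. Let $h^*$ be a network defining $K^*$. After padding, it has width at most $\max(W^*,2)\le W/2$ and at most $2S^*+2L\le3S/4$ parameters. Hence
$$h^*+a\sqrt{D/N}\,h_\omega\in\mathcal F(L,W,S).$$
Its symmetrization is bounded by $B_K-b+a\le B_K$. On the event of Step 2, it agrees with $K^*+a\sqrt{D/N}F_\omega$ at all observed pairs.

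For small $c$, every $(cV/N)$-minimizer therefore satisfies (3). The assumed lower bound on $V$ gives (2). Theorem 3.5, applied with $\eta/2$, completes the proof. ∎

## Appendix D. Proof of Theorem 4.3(i) and (ii)

Put $\gamma=\tilde\beta-u\ge0$. We will use
$$\theta(1+\gamma)+\gamma=2\tilde\beta,\qquad2u\le\theta\le1. \tag{10}$$
The first inequality follows from $\theta-2u=(1-2u)\gamma/(1+\gamma)$.

Let $\Pi_j$ be the partition of $\mathcal T$ with $2^{\lfloor j\tilde\beta/\beta_i\rfloor}$ equal intervals in coordinate $i$. These partitions are nested, and $2^{j-d}\le|\Pi_j|\le2^j$. For $p<2$, the class with $p=2$ is contained in $\mathcal P^\beta_{p,q}$. We may therefore assume that $p\ge2$ and $u=1/p$.

We construct many covariances near one small network. Large architectures then fail by Theorem 4.2, while small ones cannot approximate all of these covariances.

**Step 1 (Bumps).** Let $\varphi(x)=\prod_i\{4x_i(1-x_i)\}_+^{\bar r+1}$, and let $\varphi_I$ be its affine rescaling to a cell $I$. Consider
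$$F=\sum_{I\in\Pi_{j_1},\,I'\in\Pi_{j_2}}c_{II'}\,\varphi_I\otimes\varphi_{I'},\qquad j_1,j_2\le j,$$
and put $|c|_p=\|\sum c_{II'}1_{I\times I'}\|_p$. We always have $\Omega_k(F)\le C|c|_p$. For $k>j\tilde\beta$, bounding differences by derivatives gives
$$\Omega_k(F)\le C|c|_p\,2^{-(k-j\tilde\beta)\bar r/\max_i\beta_i}.$$
Since $\bar r>\max_i\beta_i$, summing two geometric series yields
$$\|F\|_{B_{p,q}}\le C2^{j\tilde\beta}|c|_p. \tag{11}$$

**Step 2 (A family of bounded processes).** Let $C_*\ge1$ be a constant to be chosen in Step 6. Let $j$ be the smallest integer with $2^{j(2\tilde\beta+1+\theta)}\ge C_*N$, and put $j'=\lfloor\theta j\rfloor$. For large $N$, the constants in Steps 2–5 do not depend on $C_*$.

Let $\mathcal I$ consist of the cells of $\Pi_{j'}$ in $\{t_1\le1/4\}$. Let $\mathcal J$ consist of the cells of $\Pi_j$ in $\{1/4\le t_1\le1/2\}$. Their cardinalities satisfy $M\asymp2^{\theta j}$ and $J\asymp2^j$.

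Take independent standard normal variables $g_0$ and $g_I$, $I\in\mathcal I$. For $\xi\in\{-1,1\}^{\mathcal I\times\mathcal J}$ and a small $\alpha>0$, define
$$
X=\alpha\Big\{\operatorname{sgn}(g_0)+M^{-\gamma/2}\sum_{I\in\mathcal I}\operatorname{sgn}(g_I)\varphi_I+J^{-\gamma/2}\sum_{I'\in\mathcal J}\operatorname{sgn}\Big(\sum_{I\in\mathcal I}\xi_{II'}g_I\Big)\varphi_{I'}\Big\}.
$$
This process is centered, and $|X|\le2\alpha$. Let the errors be $\pm B_2$ with equal probability.

The signs of two centered jointly normal variables with correlation $x$ have covariance $\phi(x)=(2/\pi)\arcsin x$. Note that $2|x|/\pi\le|\phi(x)|\le|x|$. The covariance of $X$ is thus $K_\xi=\alpha^2(1+K^{(0)}+K^{(1)}_\xi+K^{(2)}_\xi)$, where
$$
\begin{aligned}
K^{(0)}&=M^{-\gamma}\sum_{I\in\mathcal I}\varphi_I\otimes\varphi_I,\\
K^{(1)}_\xi&=(MJ)^{-\gamma/2}\phi(M^{-1/2})\sum_{I\in\mathcal I,\,I'\in\mathcal J}\xi_{II'}(\varphi_I\otimes\varphi_{I'}+\varphi_{I'}\otimes\varphi_I),\\
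K^{(2)}_\xi&=J^{-\gamma}\sum_{I',I''\in\mathcal J}\phi\big((\xi^\top\xi)_{I'I''}/M\big)\,\varphi_{I'}\otimes\varphi_{I''}.
\end{aligned}
$$

For $K^{(0)}$, we have $|c|_p\le M^{-\gamma-u}=M^{-\tilde\beta}$. By (10), the nonzero coefficients of $K^{(1)}_\xi$ have magnitude of order $J^{-\tilde\beta}$.

For $K^{(2)}_\xi$ and $p<\infty$, choose $\xi$ uniformly at random. Separating the diagonal terms, and using Khintchine's inequality and $\theta\ge2/p$, we get
$$\mathbb E_\xi|c|_p^p\le CJ^{-\gamma p}(J^{-1}+M^{-p/2})\le CJ^{-\tilde\beta p}.$$
Hence $|c|_p\le CJ^{-\tilde\beta}$ for at least half of all $\xi$. We call these matrices good. If $p=\infty$, the same bound holds for every $\xi$.

By (11), a sufficiently small constant $\alpha$ places the laws of all good $\xi$ in $\mathcal P^\beta_{p,q}$. We also require $4\alpha^2\le B_K$. Assumption 2 holds with $R=\{t_1\ge1/2\}$ and $b=\min(B_2^2,\alpha^2/4)$. Since $p\ge2$, every good $\xi$ satisfies
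$$\|K_\xi-\alpha^2(1+K^{(0)})\|_2^2\le CJ^{-2\tilde\beta}\le CN^{-\rho}. \tag{12}$$

**Step 3 (Packing).** A Hamming ball of radius $MJ/4$ contains at most a fraction $e^{-MJ/8}$ of all sign matrices. Greedy selection gives a set $\Xi$ of good matrices at mutual Hamming distance at least $MJ/4$, with $|\Xi|\ge e^{MJ/8}/2$. The terms $K^{(1)}_\xi$ and $K^{(2)}_\xi$ are supported on disjoint blocks, so
$$\log|\Xi|\ge c(C_*N)^{1-\rho},\qquad\|K_\xi-K_{\xi'}\|_2\ge\delta_0:=c2^{-j\tilde\beta}\quad(\xi\ne\xi'\in\Xi). \tag{13}$$

**Step 4 (A small network near all $K_\xi$).** Let $w=\lceil N^{\kappa/3}\rceil$, and let $M_i\le N$ be the number of intervals of $\Pi_{j'}$ in coordinate $i$. Apply Lemma C.2 with $2k_0$ digits to $w^{k_0}M_is_i$ and to $w^{k_0}M_it_i$. Outside a set of measure $CN^{-2}$, the leading digits give the cell indices. The trailing digits give the local coordinates within the cells, truncated with error at most $1/N$.

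Let $\Phi\in[0,1]$ be the value of $\varphi\otimes\varphi$ at the truncated local coordinates. It is a polynomial of bounded degree in boundedly many digits. By polarization, it is a linear combination of boundedly many powers of linear forms in the digits, where the forms have bounded integer coefficients. Each form takes $O(w)$ values. Thus one layer of width $Cw$ computes $\Phi$ exactly. The same layer computes
$$\Psi=\sum_i\big|\lfloor M_is_i\rfloor-\lfloor M_it_i\rfloor\big|+\big(\lfloor M_1s_1\rfloor+1-M_1/4\big)_+.$$
This is zero if $s$ and $t$ lie in the same cell of $\mathcal I$, and at least one otherwise.

Let $K^*$ be the symmetrization of
$$\alpha^2\big[1+M^{-\gamma}\{(\Phi-\Psi)_+-(\Phi-\Psi-1)_+\}\big].$$
Then $\|K^*\|_\infty\le2\alpha^2\le B_K-b$ and $\|K^*-\alpha^2(1+K^{(0)})\|_2\le C/N$. The architecture of $K^*$ satisfies
$$L^*=2k_0+2,\qquad W^*\le CN^{\kappa/3},\qquad S^*\le CN^{2\kappa/3}.$$
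Admissible architectures have $W\ge N^{\kappa/2}/\sqrt2$ and $S\ge N^\kappa$. For large $N$, they all satisfy $L\ge L^*$, $W\ge4W^*$ and $S\ge4S^*$.

**Step 5 (Large architectures).** Suppose that $N^{-\rho}\ge1/n$, so that $m\le3N^{1-\rho}$. By (12) and Step 4,
$$m+N\|K^*-K_\xi\|_2^2\le CN^{1-\rho}.$$
Thus Theorem 4.2 applies to all admissible architectures with $V>V_0:=C_2N^{1-\rho}$, for a constant $C_2\geq1$ that does not depend on $C_*$. Under the law of any $\xi\in\Xi$, with probability at least $1-\eta$, all their $(cV/N)$-minimizers have squared error at least $cN^{-\rho}$.

**Step 6 (Small architectures).** Let $\mathcal K_0$ be the union of all network models with $V\le V_0$. By Lemma C.1, its entropy $H_0$ is at most $CV_0$. Using (13), fix $C_*$ so large that $|\Xi|>e^{H_0}$. Then $\delta_0^2\asymp N^{-\rho}$.

Suppose that every $K_\xi$ with $\xi\in\Xi$ is at distance less than $\delta_0/3$ from $\mathcal K_0$. Then $\mathcal K_0$ contains $\lfloor e^{H_0}\rfloor+1$ functions at mutual distance at least $\delta_0/3$. They are bounded, so any two differ by at least $\delta_0/6>N^{-2}$ on a set of measure at least $c\delta_0^2$.

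Draw $N^2$ independent uniform points. The probability that they miss this set for some pair is at most
$$4\exp(2H_0-c\delta_0^2N^2),$$
which is less than one for large $N$. Hence some choice of $N^2$ points separates all the pairs, which contradicts Definition 3.1.

It follows that some $K_\xi$ is at distance at least $\delta_0/3$ from $\mathcal K_0$. Together with Step 5, this proves (i).

**Step 7 (The term $1/n$).** Let $X(t)=\alpha\zeta$ for all $t$, where $\zeta\in\{0,\pm1\}$ is symmetric. Take $\mathbb P(\zeta\ne0)$ to be $1/2+1/(4\sqrt n)$ under one law and $1/2$ under another. The Kullback–Leibler divergence of the first law of $(X_1,\dots,X_n)$ from the second is at most $1/4$. The same bound holds for the observations. The two covariances are at distance $\alpha^2/(4\sqrt n)$.

By Le Cam's two-point inequality, every estimator has worst-case risk at least $c/n$. Combined with (i), this proves (ii). ∎

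## Appendix E. Proofs of Theorem 4.3(iii), Proposition 4.4 and Corollary 4.5

Let $p\ge2$. Let $P_j$ be the orthogonal projection onto functions that are polynomials of coordinate degree less than $\bar r$ on each cell of $\Pi_j$. These projections are uniformly bounded on $L^p$. We identify kernels with integral operators.

Whitney's inequality bounds the $L^p$ error of piecewise polynomial approximation by a constant times the modulus of smoothness at the cell size; see DeVore and Popov (1988). After rescaling the coordinates so that the cells are cubes, it gives
$$\|K^\circ-P_jK^\circ P_j\|_p\le C2^{-j\tilde\beta}. \tag{14}$$

### E.1. Proof of Theorem 4.3(iii)

**Step 1 (Nuclear norms).** Put $Q_0=P_0$, $Q_j=P_j-P_{j-1}$ and $K_{jk}=Q_jK^\circ Q_k$. By (14), $\|K_{jj}\|_p\le C2^{-j\tilde\beta}$. Equivalence of norms for polynomials and Hölder's inequality give
$$\operatorname{tr}K_{jj}=\int K_{jj}(t,t)\,dt\le C2^{j(2u-1)}\sum_{I\in\Pi_j}\|K_{jj}\|_{L^p(I\times I)}\le C2^{-j\gamma}.$$
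Since $K^\circ$ is positive semidefinite, $K_{jk}$ is the product of $Q_j(K^\circ)^{1/2}$ and $(K^\circ)^{1/2}Q_k$. Its nuclear norm therefore satisfies
$$\|K_{jk}\|_*\le(\operatorname{tr}K_{jj}\operatorname{tr}K_{kk})^{1/2}\le C2^{-(j+k)\gamma/2}.$$

**Step 2 (Low-rank approximation).** Choose $j_0$ with $2^{j_0}\asymp N^{1/(2\tilde\beta+1+\theta)}$, and put $\delta=2^{-j_0\tilde\beta}$, so that $\delta^2\asymp N^{-\rho}$. For $k\le j\le j_0$, retain the first
$$\varrho=\lceil2^{-(j+k)\gamma}\delta^{-2}\rceil$$
terms of the singular value decomposition of $K_{jk}$, or all terms if there are fewer. The squared $L^2$ error is at most $\|K_{jk}\|_*^2/\varrho\le C\delta^2$. Treat the blocks with $k>j$ by transposition.

The rank of $K_{jk}$ is at most $C2^k$. The number of retained terms is thus at most
$$1+C\min\{2^k,2^{-(j+k)\gamma}\delta^{-2}\}\le1+C(2^{-j\gamma}\delta^{-2})^{1/(1+\gamma)}.$$
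Each term is a product $f\otimes g$ whose factors have at most $2^j$ polynomial pieces. By (10), the number of pieces used for one block is at most
$$C2^j+C(2^j\delta^{-2})^{1/(1+\gamma)}\le C2^{j_0(1+\theta)}\le CN^{1-\rho}.$$
The blocks are orthogonal. Summing them and using (14), we obtain an approximation to $K^\circ$ with squared error $CN^{-\rho}\log^2N$ that uses $CN^{1-\rho}\log^2N$ pieces.

**Step 3 (Network realization).** By Proposition 3 of Yarotsky (2017) and rescaling, multiplication on $[-N^{C'},N^{C'}]^2$ can be approximated within $N^{-C'}$ by a ReLU network of depth and size $O(\log N)$, for any fixed $C'$.

The factors in Step 2 have bounded $L^2$ norms, so their coefficients in local coordinates are at most $CN$. Replace each interval indicator by a trapezoid supported on the interval, with margins of width $N^{-5}$. All margins together have measure $O(N^{-2})$. Each polynomial piece, including its cutoff, needs a bounded number of multiplications, and each term $f\otimes g$ needs one more.

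We obtain a network with $L\asymp\log N$ and $S\asymp N^{1-\rho}\log^3N$ that is within $1/N$ of the approximation in Step 2 outside the margins. Clip its output to $[-B_K,B_K]$ and symmetrize. Neither operation increases the $L^2$ distance to $K^\circ$, and after clipping the margins contribute $O(N^{-2})$ to the squared error. Therefore
$$\inf_{K\in\mathcal K(L,S,S)}\|K-K^\circ\|_2^2\le CN^{-\rho}\log^2N.$$
Since $V\asymp N^{1-\rho}\log^5N$, Corollary 3.3 and Lemma C.1 give the risk bound. Admissibility for $\kappa<1-\rho$ and large $N$ follows from Definition 4.1. ∎

### E.2. Proof of Proposition 4.4

Let $J=|\Pi_{j_1}|$, and let $(\psi_l)$ be the cellwise orthonormal Legendre basis of the range of $P_{j_1}$. Then $\|\psi_l\|_1\le J^{-1/2}$. Estimate $\langle K^\circ,\psi_l\otimes\psi_{l'}\rangle$ without bias by
$$\frac1{nm(m-1)}\sum_i\sum_{j\ne k}Y_{ij}Y_{ik}\psi_l(T_{ij})\psi_{l'}(T_{ik}).$$
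In the second moment of one subject's contribution, group the pairs of index pairs according to whether they share zero, one or two indices. Since $Y_{ij}$ is bounded, the variance of the estimator is at most
$$\frac Cn\Big(\frac1{J^2}+\frac1{Jm}+\frac1{m^2}\Big).$$
There are $O(J^2)$ coefficients. By (14), the risk is at most $C\{J^{-2\tilde\beta}+n^{-1}+J^2/(nm^2)\}$. Choose $j_1$ so that $J\asymp(nm^2)^{1/(2\tilde\beta+2)}$. ∎

### E.3. Proof of Corollary 4.5

Take $d=1$, $\beta=2$ and $p=q=\infty$. Then $\gamma=2$, $\theta=2/3$ and $\rho=12/17$.

In Appendix D, the coefficients of $K^{(0)}$ equal $M^{-2}$, on cells of side of order $1/M$. Those of $K^{(1)}_\xi$ and $K^{(2)}_\xi$ are $O(J^{-2})$, on cells whose sides are at least $c/J$. All second partial derivatives of $K_\xi$ are therefore bounded by $C\alpha^2$, which is at most one for small $\alpha$. The covariances in Step 7 are constant. This proves the lower bounds.

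Conversely, the covariances in the corollary have uniformly bounded $B_{\infty,\infty}$ norm. Hence (14) holds, and the proofs of the upper bounds apply unchanged. ∎

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* **20**.

Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* **10**.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.* **36**.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305**.

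Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* **12**.

Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *Ann. Statist.* **52**. arXiv:2203.10418.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* **34**.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33**.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2015). Estimation of low-rank covariance function. arXiv:1504.03009.

Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. arXiv:2102.12066.

Mücke, N. and Steinwart, I. (2019). Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686.

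Reade, J. B. (1983). Eigenvalues of positive definite kernels. *SIAM J. Math. Anal.* **14**.

Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* **157**.

Suzuki, T. and Nitanda, A. (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *Adv. Neural Inf. Process. Syst.* **34**.

Terada, Y. and Yara, A. (2026). A theory of nonparametric covariance function estimation for discretely observed data. arXiv:2603.23302.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100**.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* **94**.

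Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**.
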